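\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Inference That Is Free in Rate Can Cost $\log n$ Bits\\ under Per-Letter Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ülger and Erkip showed that, over a wide range of distortion levels, reconstructing a source under logarithmic loss while inferring a hidden variable takes only the larger of the two single-task rates. We ask how much of this survives at blocklength $n$ and fixed excess distortion probability. The source is memoryless with finite alphabets. Logarithmic loss is measured letter by letter, at a level strictly between zero and the source entropy. The inference distortion is additive and finite, with a level above its minimum. If inference needs the strictly larger rate, adding reconstruction changes the excess distortion probability by an exponentially small amount. If reconstruction needs the strictly larger rate, adding inference costs at most $\log n+O(1)$ bits, and this is attained. In the second case we find the minimum code size up to a constant factor, outside two monotone curves of distortion pairs. For a nonuniform source, the coefficient of $\log n$ in its logarithm is $-1/2$, $0$ or $1/2$, according to the least rank of a $2\times2$ covariance matrix over the optimal test channels. All three values occur for the source in the example of Ülger and Erkip.
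\end{abstract}

\section{Introduction}

A compressed signal often has two uses. One user wants an approximation of the signal itself, and another wants to estimate a hidden variable, such as a class label, that the encoder never sees. Each use has its own distortion measure, and one message has to serve both \cite{liu}. In general the rate $R(D_1,D_2)$ of this joint problem can exceed both the reconstruction rate $R_1(D_1)$ and the inference rate $R_2(D_2)$.

Ülger and Erkip \cite{ue} gave single-shot bounds for the joint problem and found that logarithmic loss is special. When it is the reconstruction measure and $R_1(D_1)$ does not exceed the largest inference rate, they proved that
\begin{align}
R(D_1,D_2)=\max(R_1(D_1),R_2(D_2)). \label{eq:max}
\end{align}
The easier task is thus free in rate. The reason is that every test channel with conditional entropy $D_1$ is optimal for logarithmic loss, so one can pick a channel that also suits inference. Accordingly, when $R_1(D_1)>R_2(D_2)$ their converse \cite[Corollary 1]{ue} does not involve the inference task at all.

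Finite blocklength bounds for direct and indirect source coding are due to Kostina and Verdú \cite{kv12,kv16}. Yang, Shi, Shao and Yuan \cite{yang} found the dispersion of the joint problem for finite reconstruction alphabets under regularity conditions, with an $O(\log n)$ remainder. For one finite distortion measure on finite alphabets, Tan \cite{tan} recently showed that the remainder is $\frac12\log n+O(1)$ at every interior distortion level. Fan \cite{fan} determined logarithmic terms for variable-length coding, one of which involves a minimum over optimal test channels. Shkel and Verdú \cite{sv} solved the single-shot problem for logarithmic loss without inference. Applied to a block, their result lets the decoder output any distribution on the set of source sequences.

We study the usual per-letter form of logarithmic loss \cite{cw}, in which the decoder outputs one distribution for each source symbol. The reconstruction alphabet is then a continuum and the loss can be infinite, so the expansions in \cite{yang,tan} do not apply. Throughout, the source is memoryless with finite alphabets, the inference distortion is additive and finite, $0<D_1<H(X)$, and $D_2$ is above its minimum.

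We show that test channels with the same conditional entropy need not be equally good at finite blocklength. Each has a rank $r\in\{0,1,2\}$, and each unit of rank costs $\frac12\log n$ bits. An inference constraint with $R_2(D_2)<R_1(D_1)$ leaves the rate and the dispersion unchanged, but it can rule out all channels of low rank. If $r$ is the least rank that remains, the converse of \cite{ue} can be improved by a factor of order $n^{r/2}$ in code size. Outside two monotone curves of pairs $(D_1,D_2)$, we show that it can be improved no further. In contrast, a reconstruction constraint with $R_1(D_1)<R_2(D_2)$ has an exponentially small effect. We do not treat the case $R_1(D_1)=R_2(D_2)$ in general.

Section~\ref{sec:model} gives the model and defines the rank. Section~\ref{sec:bounds} states the achievability and converse bounds. Section~\ref{sec:cost} derives the cost of the easier task and works out examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

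\textit{Notation:} Logarithms are base 2, and $\mathcal P_{\mathcal X}$ is the simplex of distributions on $\mathcal X$. We write $h$ for the binary entropy function, $h^{-1}$ for its inverse on $[0,\frac12]$, and $Q$ for the Gaussian tail function. Positive constants $c,C$ may change from line to line. They depend only on the source, the inference distortion measure and $(D_1,D_2)$. Terms $O(1)$ may also depend on $\epsilon$.

\section{System Model}\label{sec:model}

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ copies of a pair $(X,Y)$ on a finite set $\mathcal X\times\mathcal Y$, with $P_X(x)>0$ for all $x$. The encoder sees only $X^n$. Let $\hat{\mathcal Y}$ be finite and let $d_2:\mathcal Y\times\hat{\mathcal Y}\to[0,d_{\max}]$ with $d_{\max}<\infty$. For $\hat x^n\in(\mathcal P_{\mathcal X})^n$ and $\hat y^n\in\hat{\mathcal Y}^n$, put
\begin{align*}
d_1(x^n,\hat x^n)&=\frac1n\sum_{i=1}^n\log\frac1{\hat x_i(x_i)},\\
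d_2(y^n,\hat y^n)&=\frac1n\sum_{i=1}^n d_2(y_i,\hat y_i).
\end{align*}

\begin{defn}
A \textit{code of size $M$} is an encoder $f:\mathcal X^n\to\{1,\dots,M\}$ together with a decoder $g:\{1,\dots,M\}\to(\mathcal P_{\mathcal X})^n\times\hat{\mathcal Y}^n$. With $(\hat X^n,\hat Y^n)=g(f(X^n))$, its \textit{excess distortion probability} is
\[
\PP[d_1(X^n,\hat X^n)>D_1\text{ or }d_2(Y^n,\hat Y^n)>D_2].
\]
The least such probability at size $M$ is $\epsilon_n^*(M,D_1,D_2)$. The least $M$ with $\epsilon_n^*(M,D_1,D_2)\le\epsilon$ is $M_n^*(D_1,D_2,\epsilon)$.
\end{defn}

A distortion level $\infty$ means that the task is dropped.

\subsection{Preliminaries}

Let $\imath(x)=-\log P_X(x)$ and $\imath(x^n)=\sum_i\imath(x_i)$. Let $V=\Var\imath(X)$. Set $\nu=0$ if $X$ is uniform, in which case $V=0$, and $\nu=1$ otherwise.

Let $\tilde d_2(x,\hat y)=\EE[d_2(Y,\hat y)|X=x]$, extended to blocks by averaging. The function $R_2$ is the rate distortion function of $X$ under $\tilde d_2$, and $R_1(D_1)=H(X)-D_1$. Let $D_{2,\min}=\EE\min_{\hat y}\tilde d_2(X,\hat y)$. All theorems and corollaries below assume that
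\begin{align}
0<D_1<H(X),\quad D_{2,\min}<D_2<\infty,\quad 0<\epsilon<1. \label{eq:standing}
\end{align}
By Hoeffding's inequality, for each $\delta>0$ there is $c>0$ such that for all $x^n$ and $\hat y^n$,
\begin{align}
\PP\big[|d_2(Y^n,\hat y^n)-\tilde d_2(x^n,\hat y^n)|\ge\delta\,\big|\,X^n=x^n\big]\le2e^{-cn}. \label{eq:noise}
\end{align}

\begin{defn}
A \textit{test channel} is a finite random variable $U$ jointly distributed with $X$. Put $\ell(x,u)=-\log P_{X|U}(x|u)$ and
\begin{align*}
\rho(U)&=\EE\Big[\min_{\hat y}\EE[\tilde d_2(X,\hat y)|U]\Big],\\
\Sigma(U)&=\EE\big[\Cov\big((\ell(X,U),\imath(X))\,\big|\,U\big)\big].
\end{align*}
The \textit{rank} of $U$ is the rank of the $2\times2$ matrix $\Sigma(U)$.
\end{defn}

A vector $(a,b)$ lies in the kernel of $\Sigma(U)$ exactly when $a\ell(X,U)+b\,\imath(X)$ is almost surely a function of $U$. So $U$ has rank 0 exactly when every posterior $P_{X|U=u}$ is uniform on a set of equiprobable source letters. It has rank at most 1 exactly when one of the following holds:
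\begin{itemize}
\item every posterior is supported on equiprobable letters;
\item for one real $\beta$, every posterior is proportional to $P_X^\beta$ on its support.
\end{itemize}

\begin{defn}
For $r\in\{0,1,2\}$ and $0<D\le H(X)$, the \textit{rank-$r$ threshold} is
\[
\Delta_r(D)=\min\{\rho(U):H(X|U)=D,\ \rank\Sigma(U)\le r\},
\]
with $\min\emptyset=\infty$. We set $\Delta_{-1}=\infty$.
\end{defn}

Lemma~\ref{lem:basic} in Appendix~\ref{apx:aux} shows that the minimum is attained and that $\Delta_r$ is nondecreasing. We write $\Delta_r^+(D)$ for its right limit at $D$. Finally, let
\[
\Psi_n(r)=nR_1(D_1)+\sqrt{nV}\,Q^{-1}(\epsilon)+\frac{r-\nu}{2}\log n .
\]

\section{Finite Blocklength Bounds}\label{sec:bounds}

\subsection{Achievability Bound}

\begin{theorem}\label{thm:ach}
Let $r\in\{0,1,2\}$ and suppose that $D_2>\Delta_r^+(D_1)$. Then
\[
\log M_n^*(D_1,D_2,\epsilon)\le\Psi_n(r)+O(1).
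\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:ach}.
\end{proof}

The code is a random code of the kind in \cite[Theorem 1]{ue}, but its codeword distribution is not a product. Along the kernel of $\Sigma(U)$, the codeword alone fixes a linear combination of the total loss and the information of the source sequence. When the rank is below $1+\nu$, most words drawn from $P_U^n$ therefore cannot make full use of the loss budget at a given information level. Removing those words saves a factor of order $\sqrt n$ for each unit of rank deficiency.

\subsection{Converse Bound}

\begin{theorem}\label{thm:conv}
Let $r\in\{0,1,2\}$ and suppose that $D_2<\Delta_{r-1}(D_1)$. Then for all $n$, $M$ and $\gamma\in\mathbb R$,
\begin{align}
\epsilon_n^*(M,D_1,D_2)\ge{}&\PP[\imath(X^n)\ge nD_1+\log M+\gamma]\nonumber\\
&-Cn^{-r/2}2^{-\gamma}-Ce^{-cn}. \label{eq:conv}
\end{align}
Consequently,
\[
\log M_n^*(D_1,D_2,\epsilon)\ge\Psi_n(r)-O(1).
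\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:conv}.
\end{proof}

Apart from the constant and the exponentially small term, the case $r=0$ of (\ref{eq:conv}) is the first bound of \cite[Corollary 1]{ue} applied to $X^n$. The improvement is the factor $n^{-r/2}$.

The proof changes measure and controls information and distortion jointly. This method appears in \cite{tan}, which uses an estimate from \cite{smg}, and in \cite{fan}. For finite reconstruction alphabets and finite distortion, those papers show that the covariance always has the largest possible rank. Under logarithmic loss the decoder can make it degenerate, and the inference constraint determines how far it can do so.

\section{The Cost of the Easier Task}\label{sec:cost}

We begin with the case where inference is the easier task. For $r=0,1$, let
\[
\mathcal C_r=\{(D_1,D_2):\Delta_r(D_1)\le D_2\le\Delta_r^+(D_1)\}.
\]
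This is the graph of a nondecreasing function with its jumps filled in, so it has zero area.

\begin{corollary}\label{cor:exact}
Suppose that $R_2(D_2)<R_1(D_1)$ and $(D_1,D_2)\notin\mathcal C_0\cup\mathcal C_1$. Let $r$ be the least rank of a test channel with $H(X|U)=D_1$ and $\rho(U)\le D_2$. Then
\[
\log M_n^*(D_1,D_2,\epsilon)=\Psi_n(r)+O(1).
\]
\end{corollary}

Define the \textit{cost of inference} as
\[
\Gamma_n=\log M_n^*(D_1,D_2,\epsilon)-\log M_n^*(D_1,\infty,\epsilon),
\]
and let $D_0=H(X|\imath(X))$.

\begin{corollary}\label{cor:cost}
Suppose that $R_2(D_2)<R_1(D_1)$. Then $0\le\Gamma_n\le\log n+O(1)$. If also $(D_1,D_2)\notin\mathcal C_0\cup\mathcal C_1$, then with $r$ as in Corollary~\ref{cor:exact},
\[
\Gamma_n=\begin{cases}\frac r2\log n+O(1),&D_1<D_0,\\[2pt] \frac{r-1}2\log n+O(1),&D_1>D_0.\end{cases}
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{apx:cor} for both corollaries.
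\end{proof}

This cost comes from the per-letter form of the reconstruction. An arbitrary distribution on $\mathcal X^n$ can serve any list of $\lfloor2^{nD_1}\rfloor$ sequences \cite{sv}, so the cells of an inference code could simply be cut into such lists. A product distribution does not have this freedom.

When the two rates are ordered the other way, the per-letter form does almost no harm.

\begin{theorem}\label{thm:free}
Suppose that $R_2(D_2)>R_1(D_1)$. Then for all $n$ and $M$,
\[
0\le\epsilon_n^*(M,D_1,D_2)-\epsilon_n^*(M,\infty,D_2)\le Ce^{-cn}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:free}.
\end{proof}

The proof turns each inferred symbol into a distribution through the optimal backward channel, an idea due to No and Weissman \cite{nw}. The two tasks play symmetric roles in (\ref{eq:max}), but Theorem~\ref{thm:free} and the next example show that they do not at finite blocklength.

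\subsection{Examples}

Let $Y$ be uniform on $m$ classes and let $d_2$ be Hamming distortion. Let $X=(Y,J)$, where $J$ is independent of $Y$, is not constant, and takes its values with pairwise distinct probabilities. Up to relabeling, the numerical example of \cite{ue} is the case $m=10$, $J\sim\mathrm{Binomial}(6,0.1)$. Here $D_0=\log m$. Assume that $H(J)<D_1<\log m$, which is within the range where \cite{ue} proves (\ref{eq:max}).

\textit{Rank 0.} Each posterior fixes $J$ and is uniform on some number $s\le m$ of classes. It has entropy $\log s$ and inference error $1-1/s$. By concavity of $t\mapsto1-2^{-t}$, this error is at least $(1-1/m)\log s/\log m$. Equality holds for $s=1$ and $s=m$, that is, for a mixture of $U=X$ and $U=J$. Hence
\[
\Delta_0(D_1)=\Delta_0^+(D_1)=\Big(1-\frac1m\Big)\frac{D_1}{\log m}.
\]

\textit{Rank 1.} Let $U$ be the output of an erasure channel with input $Y$. Every posterior is proportional to $P_X$ on its support. Varying the erasure probability gives
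\[
\Delta_1^+(D_1)\le\Big(1-\frac1m\Big)\frac{D_1-H(J)}{\log m}<\Delta_0(D_1).
\]

\textit{Rank 2.} Let $F(t)=h(t)+t\log(m-1)$. Fano's inequality gives
\[
H(X|U)=H(Y|U)+H(J|Y,U)\le F(\rho(U))+H(J),
\]
with equality when $U$ is the output of an $m$-ary symmetric channel with input $Y$ and error probability at most $1-1/m$. So $\Delta_2(D_1)=\Delta_2^+(D_1)$ is the root $t\in(0,1-1/m)$ of $F(t)=D_1-H(J)$.

Equality forces $J$ to be independent of $(Y,U)$. It also forces every posterior of $Y$ to be a permutation of $(1-t,\frac t{m-1},\dots,\frac t{m-1})$. Given $U$, the variables $\ell(X,U)-\imath(X)$ and $\imath(X)$ are then independent and nonconstant, so every minimizer has rank 2. Since the minimum defining $\Delta_1$ is attained, $\Delta_1(D_1)>\Delta_2(D_1)$.

All three of the following ranges are therefore nonempty:
\[
\Gamma_n=O(1)+\begin{cases}
\log n,&\Delta_2(D_1)<D_2<\Delta_1(D_1),\\
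\frac12\log n,&\Delta_1^+(D_1)<D_2<\Delta_0(D_1),\\
0,&D_2>\Delta_0(D_1).
\end{cases}
\]
The corresponding coefficients of $\log n$ in $\log M_n^*$ are $\frac12$, $0$ and $-\frac12$. For the parameters of \cite{ue} and $D_1=3$, we have $\Delta_2\approx0.240$, $\Delta_1^+\le0.422$ and $\Delta_0\approx0.813$. In the first range, an inference task whose own code is exponentially smaller than the reconstruction code multiplies the required code size by a factor of order $n$.

For a fair bit we can also describe how the coefficient jumps. Here $\Delta_0(D_1)=D_1/2$, and the transition begins on the scale $n^{-1/2}$.

\begin{theorem}\label{thm:window}
Let $X=Y$ be a uniform bit and let $d_2$ be Hamming distortion. Fix $D_1$ and $\epsilon$, and put $\delta=\max(D_1/2-D_2,0)$. Uniformly over $D_2\ge h^{-1}(D_1)$,
\[
\log M_n^*(D_1,D_2,\epsilon)=n(1-D_1)+\log(1+\delta\sqrt n)+O(1).
\]
\end{theorem}
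\begin{proof}
See Appendix~\ref{apx:window}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For finite memoryless sources under per-letter logarithmic loss and the conditions (\ref{eq:standing}), we have measured how far the identity (\ref{eq:max}) extends to finite blocklength. A strictly easier reconstruction task changes the excess distortion probability by an exponentially small amount. A strictly easier inference task costs $0$, $\frac12\log n$ or $\log n$ bits, up to a bounded term, for almost all distortion pairs. The exact behavior on the curves $\mathcal C_0$ and $\mathcal C_1$, and where the two rates are equal, is left open for general sources.

\appendices

\section{Auxiliary Lemmas}\label{apx:aux}

For $q\in\mathcal P_{\mathcal X}$, let $\rho(q)=\min_{\hat y}\sum_xq(x)\tilde d_2(x,\hat y)$. Let $\Sigma(q)$ be the covariance matrix of $(-\log q(X'),\imath(X'))$ for $X'\sim q$. Both are continuous on the closed simplex, because $t\log t$ and $t\log^2t$ tend to zero with $t$. Hence the convex hull
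\[
\mathcal K=\mathrm{conv}\{(q,H(q),\rho(q),\Sigma(q)):q\in\mathcal P_{\mathcal X}\}
\]
is compact. Its points with first coordinate $P_X$ are exactly the points $(P_X,H(X|U),\rho(U),\Sigma(U))$ given by test channels.

\begin{lemma}\label{lem:basic}
The minimum defining $\Delta_r(D)$ is attained when it is finite. If $0<D<H(X|U')$, there is a test channel $U$ of the same rank as $U'$ with $H(X|U)=D$, $\rho(U)\le\rho(U')$ and
\begin{align}
\EE\Var(\ell(X,U)|X)>0. \label{eq:nondeg}
\end{align}
In particular, $\Delta_r$ is nondecreasing.
\end{lemma}
\begin{proof}
The set $\mathcal K$ is compact and having rank at most $r$ is a closed condition. This gives the first claim.

For the second, let $\alpha=D/H(X|U')\in(0,1)$. Toss an independent coin, and let $U$ record the outcome together with $U'$ (with probability $\alpha$) or $X$ (otherwise). Then $H(X|U)=D$ and $\Sigma(U)=\alpha\Sigma(U')$. Also
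\[
\rho(U)=\alpha\rho(U')+(1-\alpha)D_{2,\min}\le\rho(U').
\]
Since $D>0$, there is a letter $x$ such that $\ell(x,U)>0$ with positive probability given $X=x$. The value $\ell(x,U)=0$ also has positive probability, so (\ref{eq:nondeg}) holds.
\end{proof}

The next two estimates are standard. We prove them in the uniform form that we need.

\begin{lemma}\label{lem:anti}
Let $Z_1,\dots,Z_n$ be independent vectors in $\mathbb R$ or $\mathbb R^2$ with $\EE\|Z_i\|^3\le T$. Suppose that $\frac1n\sum_i\Cov(Z_i)$ has $s$ eigenvalues that are at least $v>0$. Then $\sum_iZ_i$ falls in any given set of diameter at most $A$ with probability at most $C(T,v,A)\,n^{-s/2}$.
\end{lemma}
\begin{proof}
The case $s=0$ is trivial. Otherwise, project onto the corresponding eigenvectors, so that the dimension is $s$. Let $\phi_i$ be the characteristic function of $Z_i$. Apply $\cos u\le1-u^2/2+|u|^3/6$ to the difference of two independent copies of $\langle t,Z_i\rangle$. This gives
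\[
|\phi_i(t)|^2\le1-t^{\mathsf T}\Cov(Z_i)t+\tfrac43T\|t\|^3.
\]
Hence $\prod_i|\phi_i(t)|\le e^{-nv\|t\|^2/4}$ for $\|t\|\le\tau=3v/(8T)$. Esseen's concentration inequality \cite{esseen}, \cite[Lemma 7.17]{tv} bounds the probability of any ball of radius $A$ by $C(\tau,A)\int_{\|t\|\le\tau}\prod_i|\phi_i(t)|\,dt$. The integral is at most $(4\pi/(nv))^{s/2}$.
\end{proof}

\begin{lemma}[cf.\ \cite{yz}]\label{lem:local}
Let $S$ be a sum of $n$ independent variables with values in $[-B,B]$, and suppose that $\Var S\ge vn$ with $v>0$. Put $v'=ve^{-2B}$. There are $A$ and $n_0$, depending only on $B$ and $v$, such that for $n\ge n_0$ and $|a-\EE S|\le v'n$,
\[
\PP[a-A\le S\le a]\ge\frac{e^{-A}}{\sqrt n}\exp\Big(-\frac{(a-\EE S)^2}{v'n}\Big).
\]
\end{lemma}
\begin{proof}
Let $\Lambda(\theta)=\ln\EE e^{\theta S}$, and let $\PP_\theta$ have density $e^{\theta S-\Lambda(\theta)}$. For $|\theta|\le1$, the tilted law of each summand has density at least $e^{-2B}$ with respect to its original law. Hence $v'n\le\Lambda''(\theta)\le B^2n$. So there is $\theta$ with $\Lambda'(\theta)=a$ and $|\theta|\le|a-\EE S|/(v'n)\le1$.

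By the Berry--Esseen theorem,
\[
\PP_\theta[a-A\le S\le a]\ge\frac12-Q\Big(\frac A{B\sqrt n}\Big)-\frac{C(B,v)}{\sqrt n}.
\]
This is at least $n^{-1/2}$ for a large constant $A$ and all large $n$. On this event, $d\PP/d\PP_\theta\ge e^{\Lambda(\theta)-\theta a-A}$. Jensen's inequality gives $\Lambda(\theta)\ge\theta\,\EE S$, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:ach}}\label{apx:ach}

Since $D_2>\Delta_r^+(D_1)$, some $U'$ of rank at most $r$ has $H(X|U')>D_1$ and $\rho(U')<D_2$. Let $U$ be given by Lemma~\ref{lem:basic} with $D=D_1$. As $\Psi_n$ is increasing, we may assume that the rank of $U$ equals $r$. Put $\delta=(D_2-\rho(U))/3$, and take $n$ large.

Decode a symbol $u$ as the posterior $P_{X|U=u}$ together with a letter $\hat y(u)$ that minimizes $\EE[\tilde d_2(X,\hat y)|U=u]$. Decode a word $u^n$ symbol by symbol. Its total logarithmic loss is then $\ell(x^n,u^n)=\sum_i\ell(x_i,u_i)$.

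Take $A$ from Lemma~\ref{lem:local}, with $B$ the largest finite value of $\ell$ and $v$ half the left side of (\ref{eq:nondeg}). Say that $u^n$ \textit{covers} $x^n$ if
\begin{align}
nD_1-A\le\ell(x^n,u^n)&\le nD_1, \label{eq:cov1}\\
\tilde d_2(x^n,\hat y(u^n))&\le D_2-\delta. \label{eq:cov2}
\end{align}
The encoder sends a covering codeword if there is one. In that case, (\ref{eq:noise}) bounds the conditional probability of excess distortion by $2e^{-cn}$.

\textit{Step 1: the useful words at one information level.} For an integer $j$, let $\mathcal U_j$ be the set of words that cover some $x^n$ with $\lceil\imath(x^n)\rceil=j$. We claim that, uniformly in $j$,
\begin{align}
P_U^n(\mathcal U_j)\le Cn^{-(1+\nu-r)/2}. \label{eq:useful}
\end{align}

Define $Z(x,u)\in\mathbb R^{1+\nu}$ as $(\ell(x,u),\imath(x))$ if $\nu=1$, and as $\ell(x,u)$ if $\nu=0$. Write $Z=Z(X,U)$. The matrix $\Cov(Z)$ is nonsingular. Indeed, suppose that $a\ell(X,U)+b\,\imath(X)$ is constant. Conditioning on $X$ and using (\ref{eq:nondeg}) gives $a=0$, and then $b=0$ if $\nu=1$.

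In both cases $\EE\Cov(Z|U)$ has rank $r$. Let $\Pi$ be the orthogonal projection onto its kernel, which has dimension $1+\nu-r$. There is a function $\psi$ with $\Pi Z(x,u)=\psi(u)$ whenever $\ell(x,u)<\infty$. The matrix $\Cov\psi(U)=\Pi\Cov(Z)\Pi$ has rank $1+\nu-r$.

If $u^n$ covers $x^n$ and $\lceil\imath(x^n)\rceil=j$, then
\[
\sum_i\psi(u_i)=\Pi\sum_iZ(x_i,u_i).
\]
By (\ref{eq:cov1}), the right side lies in a set of diameter at most $A+1$ that depends only on $n$ and $j$. Lemma~\ref{lem:anti}, applied to the $\psi(U_i)$, gives (\ref{eq:useful}).

\textit{Step 2: the probability of covering.} Let $\mathcal T$ be the set of sequences whose type is within $n^{-1/3}$ of $P_X$ in every coordinate. Then $\PP[X^n\notin\mathcal T]\le Ce^{-cn^{1/3}}$. Define
\[
z(x^n)=\frac1{\sqrt n}\sum_i\big(\EE[\ell(X,U)|X=x_i]-D_1\big).
\]
Under $P_X^n$ the summands are independent, bounded and centered. On $\mathcal T$ we have $|z|\le Cn^{1/6}$.

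Fix $x^n\in\mathcal T$ and draw $U_i\sim P_{U|X=x_i}$ independently. Then $\ell(x^n,U^n)$ has mean $nD_1+z\sqrt n$ and variance at least $vn$. By Lemma~\ref{lem:local}, (\ref{eq:cov1}) holds with probability at least $cn^{-1/2}2^{-C_1z^2}$ for a constant $C_1>0$.

The left side of (\ref{eq:cov2}) has mean at most $\rho(U)+Cn^{-1/3}\le D_2-2\delta$. So (\ref{eq:cov2}) fails with probability at most $e^{-cn}$. This is less than half the previous bound, because $z^2\le Cn^{1/3}$.

For words with finite loss, Bayes' rule gives
\[
P_U^n(u^n)=P_{U|X}^n(u^n|x^n)\,2^{\ell(x^n,u^n)-\imath(x^n)}.
\]
Therefore
\begin{align}
P_U^n\{u^n\text{ covers }x^n\}\ge\frac c{\sqrt n}\,2^{nD_1-\imath(x^n)-C_1z^2}. \label{eq:ball}
\end{align}

\textit{Step 3: the codebook.} Let $b=\lceil nH(X)+\sqrt{nV}Q^{-1}(\epsilon)\rceil+K$, where the positive integer $K$ is chosen in Step 4. No constant $c$ or $C$ below depends on $K$. Give each word the weight
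\[
w(u^n)=\sqrt n\,2^{-nD_1}P_U^n(u^n)\sum_{k\ge0}2^{b-k/2}\,\mathbf 1\{u^n\in\mathcal U_{b-k}\}.
\]
By (\ref{eq:useful}), the total weight satisfies
\[
W\le C\,2^{b-nD_1}n^{(r-\nu)/2}.
\]
It is positive by (\ref{eq:ball}). Draw $M=\lceil W\rceil$ codewords independently from $w/W$. For fixed $K$, we have $\log M\le\Psi_n(r)+O(1)$.

Suppose that $x^n\in\mathcal T$ and $\lceil\imath(x^n)\rceil=b-k$ with $k\ge0$. Every word that covers $x^n$ lies in $\mathcal U_{b-k}$. By (\ref{eq:ball}), these words have total weight at least $c\,2^{k/2-C_1z^2}$. So the probability that no codeword covers $x^n$ is at most
\begin{align}
\exp(-c\,2^{k/2-C_1z^2})\le\exp(-c\,2^{k/4})+\mathbf 1\Big\{z^2\ge\frac k{4C_1}\Big\}. \label{eq:miss}
\end{align}

\textit{Step 4: averaging over the source.} As in \cite{tan}, we average the covering error directly, which avoids a $\log\log n$ term.

If $\nu=0$, then $k=K$ for every $x^n$. By Hoeffding's inequality, the mean of (\ref{eq:miss}) is at most $\exp(-c\,2^{K/4})+2e^{-cK}$. This is below $\epsilon/2$ for large $K$, and the other error terms tend to zero.

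If $\nu=1$, let $E_k$ be the event $\lceil\imath(X^n)\rceil=b-k$. Lemma~\ref{lem:anti} gives $\PP[E_k]\le C/\sqrt n$. We also have
\begin{align}
\PP\big[E_k,\ z(X^n)^2\ge k/(4C_1)\big]\le Ce^{-ck}/\sqrt n. \label{eq:halves}
\end{align}
To see this, split the block into two halves and write $z=z_1+z_2$ accordingly. One of $z_1^2,z_2^2$ must be at least $k/(16C_1)$, and for each half this has probability at most $2e^{-ck}$. Given that half, $E_k$ confines the information of the other half to a unit interval. By Lemma~\ref{lem:anti}, this has probability at most $C/\sqrt n$, which proves (\ref{eq:halves}).

Summing over $k\ge0$, the mean excess distortion probability of the random code is at most
\[
\PP[\imath(X^n)>b]+C/\sqrt n.
\]
By the Berry--Esseen theorem, this is at most $\epsilon$ for a large constant $K$ and all large $n$. In both cases some codebook does at least as well as the mean. \qed

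\section{Proof of Theorem \ref{thm:conv}}\label{apx:conv}

\textit{Step 1: a uniform eigenvalue bound.} Call a point $(p,\bar h,\bar\rho,\bar\Sigma)\in\mathcal K$ \textit{$\eta$-feasible} if
\[
\|p-P_X\|_\infty\le2\eta,\quad|\bar h-D_1|\le2\eta,\quad\bar\rho\le D_2+2\eta.
\]
There is $\eta>0$ such that, at every $\eta$-feasible point, $\bar\Sigma$ has $r$ eigenvalues that are at least $\eta$. For $r=0$ there is nothing to prove. If the claim failed for some $r\ge1$, we could let $\eta\to0$ and take a limit point in $\mathcal K$. This would give a test channel of rank at most $r-1$ with $H(X|U)=D_1$ and $\rho(U)\le D_2$, contrary to $D_2<\Delta_{r-1}(D_1)$. Fix such an $\eta$.

\textit{Step 2: one codeword.} Fix any $(\hat x^n,\hat y^n)$ and any $b\in\mathbb R$. Let $q=\hat x_1\times\dots\times\hat x_n$ and $L(x^n)=-\log q(x^n)$. Let $\mathcal B$ be the set of $x^n$ whose type is within $\eta$ of $P_X$ in every coordinate and which satisfy
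\[
L(x^n)\le nD_1,\quad\imath(x^n)\ge b,\quad\tilde d_2(x^n,\hat y^n)\le D_2+\eta.
\]
We claim that, uniformly in the codeword and in $b$,
\begin{align}
P_X^n(\mathcal B)\le C\,2^{nD_1-b}n^{-r/2}. \label{eq:one}
\end{align}

For integers $j,k\ge0$, let $\mathcal B_{jk}$ be the part of $\mathcal B$ on which $\lfloor nD_1-L\rfloor=j$ and $\lfloor\imath-b\rfloor=k$. Since $P_X^n/q=2^{L-\imath}$ on $\mathcal B$,
\[
P_X^n(\mathcal B)\le2^{nD_1-b}\sum_{j,k\ge0}2^{-j-k}q(\mathcal B_{jk}).
\]
The terms with $j+1>n\eta$ add at most $2^{1-n\eta}$ to the sum. It suffices to show that $q(\mathcal B_{jk})\le Cn^{-r/2}$ when $j+1\le n\eta$. Consider the point
\[
(p,\bar h,\bar\rho,\bar\Sigma)=\frac1n\sum_i\big(\hat x_i,H(\hat x_i),\rho(\hat x_i),\Sigma(\hat x_i)\big)\in\mathcal K.
\]
Under $q$, the pair $(L,\imath)$ is a sum of independent vectors with average covariance $\bar\Sigma$. Their third moments are bounded uniformly in the codeword, because $t|\log t|^3$ is bounded on $(0,1]$.

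If the point is $\eta$-feasible, Step 1 and Lemma~\ref{lem:anti} give the required bound, since $\mathcal B_{jk}$ confines $(L,\imath)$ to a unit square.

Suppose that the point is not $\eta$-feasible. Under $q$, the type has mean $p$, the variable $L/n$ has mean $\bar h$, and $\tilde d_2(\cdot,\hat y^n)$ has mean at least $\bar\rho$. On $\mathcal B_{jk}$, the type is within $\eta$ of $P_X$, the variable $L/n$ is within $\eta$ of $D_1$, and $\tilde d_2\le D_2+\eta$. Hence one of these averages is more than $\eta$ from its mean throughout $\mathcal B_{jk}$. Chebyshev's inequality gives $q(\mathcal B_{jk})\le C/n\le Cn^{-r/2}$. This proves (\ref{eq:one}).

\textit{Step 3: the whole code.} Suppose that a code of size $M$ meets both distortion levels on $(X^n,Y^n)$. Then at least one of the following holds:
\begin{itemize}
\item $\imath(X^n)<b$;
\item the type of $X^n$ is not within $\eta$ of $P_X$;
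\item $d_2(Y^n,\hat Y^n)\le D_2$ but $\tilde d_2(X^n,\hat Y^n)>D_2+\eta$;
\item $X^n$ lies in the set $\mathcal B$ of one of the $M$ codewords.
\end{itemize}
The second and third events have probability at most $Ce^{-cn}$, by Hoeffding's inequality and (\ref{eq:noise}). With (\ref{eq:one}), this gives
\begin{align*}
\epsilon_n^*(M,D_1,D_2)\ge{}&\PP[\imath(X^n)\ge b]\\
&-CM2^{nD_1-b}n^{-r/2}-Ce^{-cn}.
\end{align*}
Setting $b=nD_1+\log M+\gamma$ yields (\ref{eq:conv}).

Now suppose that the left side is at most $\epsilon$. If $\nu=0$, take $b=nH(X)$, so that the probability on the right equals 1. If $\nu=1$, take $b=nH(X)+\sqrt{nV}Q^{-1}(\epsilon)-K$. For a large constant $K$ and all large $n$, the Berry--Esseen theorem makes that probability at least $\epsilon+2/\sqrt n$. In both cases
\[
\log M\ge b-nD_1+\frac{r-\nu}2\log n-O(1),
\]
which is the second claim. \qed

\section{Proof of Corollaries \ref{cor:exact} and \ref{cor:cost}}\label{apx:cor}

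The function $R_2$ is continuous above $D_{2,\min}$, so $R_2(D_2')<H(X)-D_1$ for some $D_2'<D_2$. A variable $\hat Y$ achieving $R_2(D_2')$ has $H(X|\hat Y)>D_1$ and $\rho(\hat Y)\le D_2'$. By monotonicity of $\Delta_2$,
\begin{align}
\Delta_2(D_1)\le\Delta_2^+(D_1)<D_2. \label{eq:top}
\end{align}
Thus the rank $r$ in Corollary~\ref{cor:exact} exists, and $\Delta_r(D_1)\le D_2<\Delta_{r-1}(D_1)$. Moreover $D_2>\Delta_r^+(D_1)$. This follows from (\ref{eq:top}) if $r=2$, and from $(D_1,D_2)\notin\mathcal C_r$ otherwise. Theorems~\ref{thm:ach} and~\ref{thm:conv} now give Corollary~\ref{cor:exact}.

Dropping the inference task is the same as setting its level to $d_{\max}+1$. Theorem~\ref{thm:conv} with $r=0$ then gives $\log M_n^*(D_1,\infty,\epsilon)\ge\Psi_n(0)-O(1)$. Theorem~\ref{thm:ach} and (\ref{eq:top}) give $\log M_n^*(D_1,D_2,\epsilon)\le\Psi_n(2)+O(1)$. Hence $\Gamma_n\le\log n+O(1)$, and $\Gamma_n\ge0$ is clear.

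A constant $U$ has rank at most 1 and $H(X|U)=H(X)$, so $\Delta_1^+(D_1)\le d_{\max}$. If $U$ has rank 0, then $\imath(X)$ is a function of $U$, so $H(X|U)\le D_0$. The choice $U=\imath(X)$ has rank 0 and attains $D_0$. Hence $\Delta_0^+(D_1)\le d_{\max}$ for $D_1<D_0$, and $\Delta_0(D_1)=\infty$ for $D_1>D_0$.

By the two theorems, $\log M_n^*(D_1,\infty,\epsilon)$ equals $\Psi_n(0)+O(1)$ in the first case and $\Psi_n(1)+O(1)$ in the second. Subtracting this from Corollary~\ref{cor:exact} completes the proof. \qed

\section{Proof of Theorem \ref{thm:free}}\label{apx:free}

The first inequality is clear. We have $D_2>D_{2,\min}$ and $R_2(D_2)>0$. The dual characterization of the rate distortion function \cite[Theorem 9.4.1]{gallager} (see also \cite{kv12}) then provides $\lambda\ge0$ and $\jmath:\mathcal X\to\mathbb R$ such that $\EE\jmath(X)=R_2(D_2)$ and, for every $\hat y$,
\[
\sum_xP_X(x)2^{\jmath(x)-\lambda(\tilde d_2(x,\hat y)-D_2)}\le1.
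\]
Let $q_{\hat y}\in\mathcal P_{\mathcal X}$ be obtained by normalizing the summands, which can only increase them.

Take an optimal code for inference alone, and let its decoder also output $\hat X_i=q_{\hat Y_i}$. Then
\begin{align*}
d_1(X^n,\hat X^n)\le{}&\frac1n\sum_i\big(\imath(X_i)-\jmath(X_i)\big)\\
&+\lambda\big(\tilde d_2(X^n,\hat Y^n)-D_2\big).
\end{align*}
Choose $\delta>0$ with $H(X)-R_2(D_2)+(1+\lambda)\delta\le D_1$. Suppose that inference succeeds and reconstruction fails. Then either the first term exceeds its mean by more than $\delta$, or $\tilde d_2(X^n,\hat Y^n)>d_2(Y^n,\hat Y^n)+\delta$. By Hoeffding's inequality and (\ref{eq:noise}), these events have total probability at most $Ce^{-cn}$. \qed

\section{Proof of Theorem \ref{thm:window}}\label{apx:window}

In this proof the constants do not depend on $D_2$. Say that a codeword \textit{serves} a sequence if it meets both distortion levels on it. Let $N$ be the largest number of sequences that one codeword serves. Counting gives $M_n^*\ge(1-\epsilon)2^n/N$. Taking independent uniform translates of a best codeword gives $M_n^*\le\lceil2^n\ln(1/\epsilon)/N\rceil$. It remains to show that $N$ is within constant factors of $2^{nD_1}/(1+\delta\sqrt n)$.

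\textit{Upper bound on $N$.} Take a best codeword, and define $q$ and $L$ as in Appendix~\ref{apx:conv}. Let $G(x^n)$ be the Hamming distance from $x^n$ to $\hat y^n$. Let $\mathcal B_j$ be the set of served sequences with $\lfloor nD_1-L\rfloor=j$. Then
\[
N\le2^{nD_1}\sum_{j\ge0}2^{-j}q(\mathcal B_j)\le2^{nD_1},
\]
so we may assume that $\delta\sqrt n>1$. The terms with $j+1>n\delta$ add at most $2^{1-n\delta}\le C/(\delta\sqrt n)$ to the sum. We show that $q(\mathcal B_j)\le C/(\delta\sqrt n)$ for all other $j$.

Let $\theta_i=\min(\hat x_i(0),\hat x_i(1))$. Put $a(\theta)=\min(1,\log\frac{1-\theta}\theta)$ and $\sigma^2=\sum_i\theta_ia(\theta_i)^2$. There is a constant $C_2$ with
\[
h(\theta)/2-\theta\le C_2\sqrt\theta\,a(\theta),\qquad0\le\theta\le\tfrac12.
\]
For $\theta\le\frac13$ this holds because $a(\theta)=1$ and $h(\theta)\le C\sqrt\theta$. For $\theta\ge\frac13$ the left side is at most $\frac12-\theta\le Ca(\theta)$.

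By the Cauchy--Schwarz inequality, $L/2-G$ has mean at most $C_2\sigma\sqrt n$ under $q$. Its variance is at most $Cn$. On $\mathcal B_j$ with $j+1\le n\delta$, it is at least $n\delta/2$. If $C_2\sigma\le\delta\sqrt n/4$, Chebyshev's inequality therefore gives $q(\mathcal B_j)\le C/(n\delta^2)$, which suffices.

Otherwise we use the Kolmogorov--Rogozin inequality \cite{esseen}, \cite[Ch.~III]{petrov}. Let $S_i$ be independent, and suppose that $S_i$ lies in any closed interval of length $\lambda_i\in(0,1]$ with probability at most $1-p_i$. The inequality states that $\sum_iS_i$ lies in any unit interval with probability at most $C(\sum_i\lambda_i^2p_i)^{-1/2}$. Apply it to the nonconstant summands of $L$, with $\lambda_i=a(\theta_i)/2$ and $p_i=\theta_i$. This gives $q(\mathcal B_j)\le C/\sigma\le C/(\delta\sqrt n)$.

\textit{Lower bound on $N$.} Since $N$ is nondecreasing in $D_2$, we may assume that $D_2\le D_1/2$. By continuity, there is $\theta\in[h^{-1}(D_1),\frac12]$ with $D_1\theta/h(\theta)=D_2$. The concave function $h(\theta)-2\theta$ is positive at $h^{-1}(D_1)$ and zero at $\frac12$. Hence
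\[
\delta=\frac{D_1(h(\theta)-2\theta)}{2h(\theta)}\ge c(1-2\theta).
\]
Let $k=\lfloor nD_1/h(\theta)\rfloor$, so that $nD_1-1\le k\le n$. Take $\hat x_i=\mathrm{Bernoulli}(\theta)$ for $i\le k$, let the other $\hat x_i$ be point masses at 0, and let $\hat y^n$ be all zeros. This codeword serves every sequence of weight at most $k\theta$ that is supported on the first $k$ positions.

Consider the weights $\lfloor k\theta\rfloor-j$ for integers $0\le j\le j_0$, where $j_0=\min(\sqrt k,1/(1-2\theta))$. Since $\theta$ is bounded away from zero, Stirling's formula shows that each such weight has $q$-probability at least $c/\sqrt k$ for large $n$. Each sequence of such a weight has $q$-probability at most
\[
2^{-kh(\theta)}\Big(\frac{1-\theta}\theta\Big)^{j_0+1}\le C\,2^{-nD_1}.
\]
Therefore $N\ge c\,2^{nD_1}j_0/\sqrt k\ge c\,2^{nD_1}/(1+\delta\sqrt n)$. \qed

\end{document}
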